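# Topology-Hiding Average Consensus and Computation Against Adaptive Honest-but-Curious Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract**—Privacy-preserving consensus algorithms commonly protect a node only while one of its neighbors stays honest. Topology-hiding computation removes this condition and also conceals the graph, but its known general protocols assume that the corrupted nodes are chosen before the run. Akavia, LaVigne and Moran left open whether an adaptive adversary, which chooses each victim after examining the previous ones, can be tolerated. In this paper, we show that it can. We consider fixed synchronous networks of $N$ labelled nodes and honest-but-curious corruptions, under the decisional Diffie–Hellman (DDH) assumption in a group with invertible sampling. The adversary may corrupt any number of nodes and wiretap any links. It learns only the output, the inputs and local link data of its victims, and the existence of the links it taps. No trusted party or memory erasure is needed. For security parameter $\kappa$, the exact average of bounded integers is computed in $20\kappa H$ iterations, where $H$ is a known polynomial bound on the time in which ordinary leader-following consensus halves its error. The bound $H=2N^3$ covers all connected undirected graphs and all strongly connected directed graphs whose nodes have equal in- and out-degrees. The guarantee extends to every deterministic function with polynomial-size circuits.

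## I. Introduction

In average consensus, the nodes of a network compute the mean of their initial values by exchanging messages with their neighbors. Conventional algorithms, such as push-sum for directed graphs [2], expose these values. The graph can be sensitive as well, since it shows who works with whom and which nodes are worth attacking.

Several approaches protect the values. Differential privacy does so at the cost of accuracy [3], and correlated noise retains the exact average [4]. Gao and Wang [1] obtained exact averaging on directed graphs by randomizing the coupling weights of push-sum, and later treated time-varying graphs [5]. In [1], a node is protected precisely when one of its neighbors lies outside the colluding set, and wiretaps are handled separately by Paillier encryption. Feedback designs that obstruct identification of the graph have also been proposed [6].

A stronger goal is topology-hiding computation, introduced by Moran, Orlov and Richelson [7]. It requires that a coalition learn nothing beyond the output, its own inputs and its own links. After results for restricted graphs [7]–[9], Akavia, LaVigne and Moran [10] achieved it on all connected undirected graphs. Later work treated crashes with small leakage [11], improved efficiency [12] and studied weaker assumptions [13]. These protocols assume a *static* coalition, and [10] left the adaptive case open. A weaker, distributional form of hiding is known against adaptive corruptions for special random graphs [14]. To our knowledge, no adaptive result was known for general graphs.

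Adaptivity is natural here. A captured node reveals its links, and the attacker can follow them to its next victims. The difficulty is that encryption commits. In [10], a ciphertext that travels along a random walk determines whether the walk has met the broadcaster. A simulator must produce this ciphertext without knowing the graph, and later corruptions may contradict its choice. Non-committing encryption [15]–[17] can disguise the content of a single link, but it does not explain how a captured relay turned its incoming messages into its outgoing ones.

The privacy proof of [1] suggests what is needed. There, the same observations are explained by other initial values through a new choice of random weights. We seek dynamics in which the same messages can be explained by *other graphs*, one node at a time.

In this paper, we construct such dynamics. Each node repeatedly copies a token from a random in-neighbor and transforms it with random weights. A token has a hidden invariant, its phase, and suitable weights turn it into any other token of the same phase. Nodes that have not yet heard from the source forward dummy tokens. We show that the dummies can be given the phase of the true token without detection, even by an observer who knows every coin of every node. After this change, the messages on different links are independent given the phases, so each node can be explained from its own links alone.

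Under DDH, this gives adaptively secure topology-hiding computation, against honest-but-curious corruptions, on all connected undirected graphs. It also covers every class of directed graphs on which leader-following consensus takes polynomial time. The ingredients we borrow are key layers along a walk [9], [10], re-randomization without a public key [18], the voter model [19], and the idea of presenting structured group elements as obliviously sampled ones [15]–[17]. Our contribution is the two-pass copying protocol and the independence property that makes its simulation local.

## II. Preliminaries

This section describes the network, the conventional algorithm that sets our time scale, and the computational assumption.

### A. Graph Theory

The network is a fixed, strongly connected directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and no self-edges. An undirected graph is the case in which every link has a reverse link. We write $\mathcal N_i^{in}$ for the set of in-neighbors of node $i$, and $D_i^{in}$, $D_i^{out}$ for its degrees. Communication is synchronous.

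Node $i$ has rational weights $p_{ij}>0$ for $j\in\mathcal N_i^{in}$ and a weight $p_{ii}\ge0$, which sum to one. The other entries of $\mathbf P=[p_{ij}]$ are zero. The *equal-neighbor weights* $p_{ij}=1/D_i^{in}$, $p_{ii}=0$ are always available.

Every link has a distinct name known at both ends. The names may identify the endpoints or may be meaningless strings, and our results hold in both cases. The *local data* $\Lambda_i$ of node $i$ consist of the names of its in-links and out-links, together with its weights. Each node knows $N$, its label and its local data.

### B. The Conventional Leader-Following Algorithm

---
**Algorithm 0:** Leader-following consensus with leader $\ell$

1. The leader keeps $w_\ell(k)=0$. Every other node starts from $w_i(0)=1$.
2. At iteration $k$, each node $i\ne\ell$ sets $w_i(k+1)=\sum_j p_{ij}w_j(k)$.
---

By induction, $w_i(k)$ is the probability that the Markov chain with transition matrix $\mathbf P$, started at $i$, does not visit $\ell$ within $k$ steps. This chain follows links backward.

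**Definition 1.** The network has *halving time at most $H$* if $\max_i w_i(H)\le1/2$ for every leader.

**Lemma 1.** If the halving time is at most $H$, then $w_i(\kappa H)\le2^{-\kappa}$ for every positive integer $\kappa$. Moreover, one can take:

1. $H=2N^3$, for equal-neighbor weights when $D_i^{in}=D_i^{out}$ for all $i$;
2. $H=\lceil2N^2/\varepsilon\rceil$, when $\mathbf P$ is doubly stochastic with link weights at least $\varepsilon$;
3. $H=D\lceil\varepsilon^{-D}\rceil$, when $\mathcal G$ has diameter at most $D$ and link weights at least $\varepsilon$.

*Proof:* See the Appendix. ∎

Throughout, $\kappa$ is the security parameter, the nodes know a bound $H$, and $T=\kappa H$. The quantities $N$, $H$ and the lengths of inputs and local data are bounded by polynomials in $\kappa$. A function is *negligible* if it decays faster than every inverse polynomial in $\kappa$.

### C. The Diffie–Hellman Group

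Let $\mathbb G$ be a public group of prime order $q\ge2^\kappa$ with generator $g$, efficient operations and elements of $O(\log q)$ bits. We write it additively and put $\mathbb G^*=\mathbb G\setminus\{0\}$. For $R\in\mathbb G^*$, let $\log_R S$ be the scalar $c\in\mathbb Z_q$ with $S=cR$. We abbreviate $\log_g$ to $\log$.

**Assumption 1.**

1. *Invertible sampling.* An efficient sampler maps random coins to a uniform element of $\mathbb G$, and likewise for $\mathbb G^*$. An efficient inverse sampler takes an element and returns coins with the correct conditional distribution.
2. *DDH.* For independent uniform $K,Z\in\mathbb G$ and $R\in\mathbb G^*$, the triples $(K,R,(\log K)R)$ and $(K,R,Z)$ are indistinguishable in nonuniform polynomial time.

An element produced by this sampler is said to be sampled *obliviously*. The standard example is the group of squares modulo a safe prime, where one samples by squaring a random residue and inverts by choosing a random square root. By a hybrid argument, DDH extends to polynomially many independent triples.

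We treat a draw from a finite set, or from the weights $p_{ij}$, as a single coin. Such a draw can be implemented by dividing the range of a long random bit string into intervals. This is invertible and introduces negligible statistical error.

## III. The Topology-Hiding Algorithm and Performance Analysis

We first give the attack model and the definition of privacy. We then construct an algorithm that carries one bit between any two nodes, and show that it can replace the links of a complete network.

**Definition 2.** An *adaptive honest-but-curious adversary* is a polynomial-time algorithm with arbitrary advice. The nodes follow the protocol. The adversary makes any sequence of the following queries, choosing each from the previous answers, and then outputs a bit.

- $\mathrm{Corrupt}(i)$ returns the input $x_i$, the data $\Lambda_i$, every coin that node $i$ uses in the run, and all messages on its links.
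- $\mathrm{Tap}(e)$ returns all messages on the link named $e$, or $\bot$ if there is no such link.

The answers cover the whole run. An attacker who corrupts nodes during the run sees part of the same data, so it is included. Nothing is erased, and all $N$ nodes may be corrupted.

**Definition 3.** A protocol computes a deterministic function $f(x_1,\dots,x_N)$ with *adaptive topology-hiding privacy* on a class of networks if the following hold for all networks in the class and all inputs.

1. Every node outputs $f(x)$, except with negligible probability.
2. One polynomial-time stateful simulator can answer the queries of any adversary so that its probability of outputting 1 changes negligibly. The simulator starts with the public parameters only. At $\mathrm{Corrupt}(i)$ it is told $x_i$, $\Lambda_i$ and $f(x)$. At $\mathrm{Tap}(e)$ it is told whether the link exists.

In particular, an eavesdropper who corrupts nobody learns nothing about the inputs, not even the output.

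### A. Topology-Hiding Transmission Algorithm

A *token* is a triple $z=(K,R,S)\in\mathbb G\times\mathbb G^*\times\mathbb G$. Its *phase* is

$$\phi(z)=\log K+\log_R S\in\mathbb Z_q .$$

Let $\Omega_\tau$ be the set of tokens of phase $\tau$. A token in $\Omega_\tau$ is determined by $(K,R)$, which can be arbitrary. A *weight* $\theta=(a,b)\in\mathbb Z_q\times\mathbb Z_q^*$ acts on tokens by

$$\theta\circ(K,R,S)=\big(K+ag,\;bR,\;b(S-aR)\big).\tag{1}$$

This adds $a$ to $\log K$ and subtracts $a$ from $\log_R S$, so it preserves the phase. Conversely, for $z=(K,R,S)$ and $z'=(K',R',S')$ in the same $\Omega_\tau$, exactly one weight satisfies $\theta\circ z=z'$, namely

$$a=\log K'-\log K,\qquad b=\log R'/\log R.\tag{2}$$

Hence a uniform weight maps any token in $\Omega_\tau$ to a uniform token in $\Omega_\tau$.

---
**Algorithm 1:** Copying dynamics with leader $\ell$

1. The leader holds a token $z_\ell(0)$. Every other node samples a uniform *dummy* token $z_i(0)$ obliviously.
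2. At iteration $k=0,\dots,T-1$:
   - (a) For each of its out-links $e$, every node $j$ draws a fresh uniform weight $\theta_e(k)$ and sends $m_e(k)=\theta_e(k)\circ z_j(k)$.
   - (b) Each node $i\ne\ell$ draws a *selection* $\sigma_i(k)$, equal to $j$ with probability $p_{ij}$. If $j\ne i$, it sets $z_i(k+1)$ to the message just received from $j$. If $j=i$, it keeps its token.
   - (c) The leader keeps its token.
---

In (1), the new $K$ depends only on the old $K$, and the new $(R,S)$ depends only on the old $(R,S)$. A run of Algorithm 1 can therefore be executed in two passes that use the same coins. The *key pass* sends only the components $K$, and the *data pass* sends only the components $(R,S)$. The leader can choose its pair $(R,S)$ after the key pass has finished.

---
**Algorithm 2:** Transmission of a bit $\beta$ from node $s$ to node $r\ne s$

The nodes execute two runs of Algorithm 1 with independent coins. Run A has leader $r$, and run B has leader $s$.

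1. *Key pass of A.* Node $r$ starts with $K=0$. Node $s$ ends with $K_A$.
2. *Key pass of B.* Node $s$ starts with $K_A$. Node $r$ ends with $K_B$.
3. *Data pass of A.* Node $r$ draws a uniform $v\in\mathbb Z_q$ and starts with $(g,\,K_B+vg)$. Node $s$ ends with $(R_A,S_A)$.
4. *Data pass of B.* Node $s$ starts with $(R_A,\,S_A+\beta R_A)$. Node $r$ ends with $(R_B,S_B)$.
5. Node $r$ outputs 0 if $S_B=vR_B$, and outputs 1 otherwise.
---

The labels $s$ and $r$ are public. The algorithm takes $4T$ iterations, and each link carries at most two group elements per iteration. No message travels against the direction of a link.

Define

$$\tau=\log K_B+v.\tag{3}$$

Reassembling the passes, the leaders' tokens in runs A and B are, respectively,

$$(0,\;g,\;\tau g)\qquad\text{and}\qquad(K_A,\;R_A,\;S_A+\beta R_A).\tag{4}$$

The first has phase $\tau$. The second is the final token of node $s$ in run A, with its phase increased by $\beta$.

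### B. Convergence Analysis

**Theorem 1.** Suppose that the halving time is at most $H$. In Algorithm 2 there is an event $\mathcal C$, efficiently determined by the network and the selections, with probability at least $1-2^{1-\kappa}$. On $\mathcal C$, node $r$ outputs $\beta$, and $\tau$ is efficiently computable from the network, the selections, the weights and $v$.

*Proof:* In run A, trace the final token of $s$ backward. Put $J(0)=s$ and

$$J(t+1)=\sigma_{J(t)}(T-1-t),$$

stopping at the leader or at $t=T$. Different steps use selections from different iterations. Thus $J$ is the Markov chain with matrix $\mathbf P$, and by Lemma 1 it reaches the leader with probability at least $1-2^{-\kappa}$. In that case, $z_s(T)$ is the leader's token transformed by the weights along the traced path.

The same holds for the final token of $r$ in run B. Let $\mathcal C$ be the event that both traces reach their leaders.

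On $\mathcal C$, weights preserve phases, so $(K_A,R_A,S_A)$ has phase $\tau$ and $(K_B,R_B,S_B)$ has phase $\tau+\beta$. By (3),

$$\log_{R_B}S_B=\tau+\beta-\log K_B=v+\beta,$$

and node $r$ outputs $\beta$. Finally, run A starts from $K=0$, so $\log K_B$ is the sum of the components $a$ of the weights along the two traced paths. This gives $\tau$. ∎

### C. Privacy-Preserving Performance Analysis

We compare a real execution of Algorithm 2 with a *planted* execution, defined as follows.

Draw $v$, all selections, all weights, and the components $(K,R)$ of all dummies as in a real execution. These determine the key passes, and hence $\tau$. Complete each dummy by setting

$$S=(\tau-\log K)R\ \text{ in run A},\qquad S=(\tau+\beta-\log K)R\ \text{ in run B}.\tag{5}$$

Use the inverse sampler to obtain coins for the three components of every dummy. Then execute Algorithm 2 with these coins.

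The two executions differ only in the last component of each dummy. We show that this difference is invisible and that the planted execution can be simulated locally.

**Lemma 2.** Suppose that Assumption 1 holds and the halving time is at most $H$. Consider polynomially many independent executions of Algorithm 2 with prescribed endpoints and bits. The collection of all coins and messages in real executions is computationally indistinguishable from that in planted executions. This holds even if the distinguisher knows the network and the bits.

*Proof:* We reduce from DDH. The reduction receives one triple $(K,R,Z)$ for each dummy. Either $Z=(\log K)R$ in all triples, or every $Z$ is independent and uniform.

The reduction draws the selections, weights and $v$ of every execution. It stops if some event $\mathcal C$ fails. This has the same negligible probability in the real and planted cases, since $\mathcal C$ depends only on the selections.

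Otherwise it computes each $\tau$ by Theorem 1, without using any dummy. From a triple $(K,R,Z)$ it forms the dummy

$$(K,\;R,\;\tau'R-Z),$$

where $\tau'=\tau$ in run A and $\tau'=\tau+\beta$ in run B. It obtains coins for this dummy from the inverse sampler. It now has all coins and computes all messages.

If the elements $Z$ are uniform, the dummies are uniform and independent of the other coins, as in real executions. If $Z=(\log K)R$, the dummies satisfy (5), as in planted executions. A distinguisher would therefore contradict DDH. ∎

**Lemma 3.** There is an efficient simulator that, given $(s,r,\beta)$, produces the coins and messages requested by any adaptive sequence of queries with exactly their distribution in a planted execution. It needs only $\Lambda_i$ at $\mathrm{Corrupt}(i)$, and only the existence of the link at $\mathrm{Tap}(e)$.

*Proof:* We first determine the distribution of a planted execution.

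The element $K_B$ depends only on the selections, the weights and the components $K$ of the dummies. The scalar $v$ is uniform and independent of these and of the components $R$ of the dummies. By (3), $\tau$ is also uniform and independent of all of them. We may therefore draw $\tau$ first and recover $v=\tau-\log K_B$ at the end.

Given $\tau$, the dummies are independent and uniform on $\Omega_\tau$ in run A, and on $\Omega_{\tau+\beta}$ in run B. By (4), the leader's token in run A is a function of $\tau$ alone. Hence we can generate the whole tokens of run A in order of iteration, and then those of run B.

All initial tokens of run A lie in $\Omega_\tau$. Copying and applying weights preserve phases, so every token of run A lies in $\Omega_\tau$, whether or not $\mathcal C$ occurs. By (4) and (5), every token of run B then lies in $\Omega_{\tau+\beta}$.

Condition on $\tau$, all selections and all dummies. Each message is $\theta_e(k)\circ z_j(k)$, where $z_j(k)$ is determined by the conditioning and the earlier messages, and $\theta_e(k)$ is fresh. By (2), the message is uniform on its phase set and independent of all earlier messages. We have proved the following property:

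> Given $\tau$, all messages, selections and dummies are mutually independent. Messages and dummies are uniform on $\Omega_\tau$ in run A and on $\Omega_{\tau+\beta}$ in run B.

The remaining coins are recovered locally. The tokens $z_i(k)$ are determined by $\tau$, $\beta$, and the dummies, selections and incoming messages of node $i$. Its weights are determined by (2) from these tokens and its outgoing messages. For node $r$, the scalar $v$ is determined by (3) and its final token in run B.

The simulator now draws $\tau$ uniformly. When a link name is first needed, it draws all messages on that link independently from the appropriate phase sets and stores them. It does so by choosing $\log K$ and $\log R$, so it knows all their logarithms.

At the first query $\mathrm{Corrupt}(i)$, it uses $\Lambda_i$ to draw or retrieve the messages on the links of $i$. It draws the selections and dummies of $i$, again with known logarithms, and applies the inverse sampler to the dummies. It then computes the tokens of $i$, its weights by (2), and $v$ if $i=r$. Repeated queries receive the stored answers.

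For any fixed network, drawing all these variables in advance gives exactly a planted execution, by the property above. Since they are independent given $\tau$, drawing them on demand gives the same answers in distribution, for any adaptive order of queries. ∎

**Remark 1.** For a small example, take $q=11$ and $\tau=5$, and write tokens by their logarithms. The outgoing message $(7,6,10)$ results from the incoming message $(3,2,4)$ under weight $(4,3)$. It also results from $(8,1,8)$ under weight $(10,6)$. The simulator can thus fix all three messages before it learns which links meet at a node.

We now apply Algorithm 2 to whole protocols. Let $\Pi$ be a polynomial-time protocol for the complete network, whose links are named by their endpoints. Assume that it has a *public schedule*: in each round, the number of bits sent from each node to each other node is public. Let $\widehat\Pi$ be obtained by carrying each bit with a separate execution of Algorithm 2. The bits of one round are carried in parallel.

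**Theorem 2.** Suppose that Assumption 1 holds, and that $\Pi$ has a public schedule and satisfies Definition 3 for $f$ on the complete network. Then $\widehat\Pi$ computes $f$ with adaptive topology-hiding privacy on all networks with halving time at most $H$. Each round of $\Pi$ takes $4\kappa H$ iterations.

*Proof:* Fix a network, inputs and an adversary. Starting from the real run of $\widehat\Pi$, we make four changes.

First, run $\Pi$ on the complete network, and feed each of its bits to an independent execution of Algorithm 2. If every event $\mathcal C$ occurs, then by Theorem 1 and induction on the rounds this coincides with the real run. Only polynomially many bits are sent, so the statistical difference is negligible. This also proves correctness.

Second, replace all executions of Algorithm 2 by planted executions. The change is undetectable by Lemma 2. Indeed, after fixing the run of $\Pi$, a distinguisher holding all coins and messages can answer every query itself.

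Third, answer the queries about each planted execution with an independent copy of the simulator of Lemma 3. This does not change the distribution. The answers are now computed from:

- the messages of $\Pi$;
- the inputs and $\Pi$-coins of the corrupted nodes;
- the local data of these nodes and the existence of the tapped links.

The adversary and these simulators together form an adversary against $\Pi$ on the complete network. It holds the actual network as advice, taps all links of the complete network first, and then makes the same corruptions as the original adversary.

Fourth, answer its queries with the simulator for $\Pi$. By hypothesis, the change is negligible.

In the last experiment, the answers use only $(x_i,\Lambda_i,f(x))$ for the corrupted nodes and the existence of the tapped links. They are produced by one efficient algorithm that does not depend on the network or the adversary. This is the simulator required by Definition 3. ∎

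## IV. Extension to Average Consensus and General Functions

It remains to supply the protocol $\Pi$. For the average we give a complete construction. It combines pairwise masking, as in private modular addition [20], with the non-committing key exchange of Beaver [16] (see also [17]).

### A. Exact Average Consensus

Let the initial values be integers with $|x_i|<2^{L-1}/N$, where $L$ is public. This includes fixed-point data after scaling. Their sum is determined by its residue modulo $M=2^L$.

Two nodes attempt to agree on a random bit by the following three-round *trial*.

1. The first node draws $c\in\{0,1\}$ and $a\in\mathbb Z_q$. It sets $K_c=ag$, samples $K_{1-c}$ obliviously, and sends $(K_0,K_1)$.
2. The second node draws $d\in\{0,1\}$ and $\rho\in\mathbb Z_q^*$. It sets $(R_d,S_d)=(\rho g,\rho K_d)$, samples $(R_{1-d},S_{1-d})\in\mathbb G^*\times\mathbb G$ obliviously, and sends both pairs in order of index.
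3. The first node announces whether $S_c=aR_c$. If so, the trial *succeeds*, and the nodes take $c$ and $d$, respectively, as their bit.

---
**Algorithm 3:** Average consensus, with every bit carried by Algorithm 2

1. Each pair $i<j$ generates a pad $u_{ij}\in\mathbb Z_M$ and puts $u_{ji}=-u_{ij}$. Node 1 generates a further pad $u'_j\in\mathbb Z_M$ with each $j\ge2$. Every pad bit is taken from the first success among $\kappa$ parallel trials, or is 0 if none succeeds.
2. Each node computes
$$\mu_i=x_i+\sum_{j\ne i}u_{ij}\pmod M,\tag{6}$$
and each $i\ge2$ sends $\mu_i$ to node 1.
3. Node 1 computes $y=\sum_i\mu_i$ and sends $\nu_j=y+u'_j$ to each $j\ge2$, modulo $M$.
4. Every node recovers $y$, represents it in $[-M/2,M/2)$, and outputs $y/N$.
---

**Theorem 3.** Under Assumption 1, Algorithm 3 computes the exact average of such integers with adaptive topology-hiding privacy on all networks with halving time at most $H$. It takes $20\kappa H$ iterations. Each link carries $O(N^2L\kappa\log q)$ group elements per iteration.

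*Proof:* On the complete network, the protocol has a public schedule, takes five rounds and sends $O(N^2L\kappa\log q)$ bits. By Theorem 2, it suffices to verify Definition 3 there.

*Correctness.* A trial succeeds whenever $c=d$, which has probability $1/2$. If $c\ne d$, then $S_c$ is uniform and independent of $(a,R_c)$, so the trial succeeds with probability $1/q$. Except with negligible probability, every pad bit therefore comes from a trial with $c=d$, and no trial with $c\ne d$ succeeds. We disregard the exceptional event below. The pads in (6) cancel, so $y=\sum_i x_i$ modulo $M$.

*Simulating the trials.* In every trial with $c=d$, replace $S_{1-c}$ by $(\log K_{1-c})R_{1-c}$, with coins from the inverse sampler. All three elements of index $1-c$ were sampled obliviously, and the protocol only sends them. By Assumption 1, the change is undetectable even given all coins.

After the change, the messages of a trial with $c=d$ consist of two independent uniform Diffie–Hellman triples and an announcement of success. Their distribution does not depend on $c$. The pads are thus uniform and independent of the messages of step 1.

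The simulator decides by a fair coin whether $c=d$ in each trial. It generates in full, with known logarithms, all trials that do not supply a pad bit. For each trial that does, it generates the two triples with known logarithms and leaves $c$ open. Once that pad bit is chosen, it can give the coins of either node. They are $c=d$, $a=\log K_c$, $\rho=\log R_c$, and inverse-sampler coins for the elements of index $1-c$.

*Simulating the pads.* On any nonempty set of nodes, the map from the pads within that set to the vector of sums $(\sum_j u_{ij})_i$ is a homomorphism onto the zero-sum vectors. Hence $\mu_2,\dots,\mu_N$ are independent and uniform. The values $\nu_2,\dots,\nu_N$ are also uniform, and independent of these and of each other. The simulator draws all of them at the start.

At the first corruption it learns the average, and hence $y$. It sets
$$\mu_1=y-\sum_{i\ge2}\mu_i,\qquad u'_j=\nu_j-y.$$

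When node $i$ is corrupted, its pads with previously corrupted nodes are already fixed. The simulator draws its other pads uniformly subject to (6). If $i$ is the last node, no pad remains to be drawn, and its equation follows by summing the other $N-1$ equations.

These are the true conditional distributions. Given the messages, the pads $u_{ij}$ are uniform on the solutions of the $N$ equations (6). Take any values of the pads incident to corrupted nodes that satisfy the equations of those nodes. The residuals of the remaining equations then sum to zero. By the homomorphism property, the number of ways to complete the solution is the same for all such values. This justifies each step of the simulator, for any adaptive order of corruptions. ∎

### B. General Functions

We use the following result of Canetti, Lindell, Ostrovsky and Sahai [21], instantiated with the DDH-based non-committing encryption of [16], [17]; see also [22].

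> Under Assumption 1, every deterministic function with polynomial-size circuits has a polynomial-time protocol on the complete network with authenticated, publicly readable links. It needs no setup or erasures, and is universally composable against an honest-but-curious adversary that adaptively corrupts any number of parties.

Its simulator produces the messages of an uncorrupted run without the inputs or the output. It then explains each subsequently corrupted party from that party's input and output. This gives Definition 3 on the complete network. Padding gives a public schedule, so Theorem 2 yields our general result.

**Theorem 4.** Under Assumption 1, every deterministic function with polynomial-size circuits can be computed in polynomial time with adaptive topology-hiding privacy on all networks whose halving time is at most a given polynomial bound $H$. No trusted setup or erasure is required.

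Combining this with Lemma 1 gives the following.

**Corollary 1.** Under Assumption 1, the conclusions of Theorems 3 and 4 hold, with polynomial time and communication, on each of these classes:

1. all connected undirected graphs;
2. all strongly connected directed graphs with $D_i^{in}=D_i^{out}$ for every $i$;
3. all strongly connected directed graphs whose nodes hold doubly stochastic weights, with a known inverse-polynomial lower bound on the link weights;
4. all strongly connected directed graphs with bounded in-degree and diameter $O(\log N)$.

Item 1 answers the question of [10] on adaptive honest-but-curious adversaries, for nodes labelled $1,\dots,N$.

**Remark 2.** Broadcast from a known node $s$ does not need the exact size of the network. Suppose the nodes have distinct labels from a public range $\{1,\dots,N\}$, some of which are unused. Run Algorithm 2 from $s$ to every other label $r$. If $r$ is unused, run A has no leader and every node starts from a dummy. In that case, let the planted execution draw $\tau$ uniformly. Lemmas 2 and 3 hold with the same proofs and the same simulator, since the reduction now knows $\tau$ directly.

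A simulator that is given the broadcast bit therefore needs to know neither the number of nodes nor which uncorrupted labels are in use. On undirected graphs, the broadcast takes $8\kappa N^3$ iterations. This is the same order as the static protocol of [10], although we send $O(N)$ group elements per link per iteration.

**Remark 3.** The restriction on $H$ matters. Some unbalanced directed graphs have exponential halving time, and we claim no efficient protocol for them. The graph must stay fixed, because the data passes retrace the key passes. Some restriction on the adversary's behavior is unavoidable, since an adversary that can disconnect the network by stopping nodes defeats topology hiding [7].

## V. Conclusions

We showed that the inputs and the topology of a network can both be hidden from an honest-but-curious adversary that adaptively corrupts any number of nodes and taps any links. The result assumes DDH with invertible sampling and a fixed labelled network, and needs no trusted party or erasures. For averaging, the number of iterations is $20\kappa$ times a bound on the halving time of ordinary leader-following consensus. The messages have polynomial size but are large, and we report no implementation. Adaptive security at polynomial cost on all strongly connected directed graphs remains open.

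## Appendix

*Proof of Lemma 1:* By the Markov property,
$$w_i(k+H)\le w_i(k)\max_j w_j(H)\le w_i(k)/2,$$
which gives the first claim.

For items 1 and 2 we use the standard return-time argument; compare [23]. Let $h(j,i)$ be the expected number of steps for the chain to reach $i$ from $j$, with $h(i,i)=0$. The chain is irreducible, so it has a positive stationary distribution $\pi$, and the mean return time to $i$ is
$$\frac1{\pi_i}=1+\sum_j p_{ij}\,h(j,i).$$
Thus $h(j,i)\le1/(\pi_ip_{ij})$ for every link from $j$ to $i$.

Let $B$ be the maximum of $1/(\pi_ip_{ij})$ over all links. Expected hitting times satisfy the triangle inequality, and any node is joined to any other by a directed path with fewer than $N$ links. All expected hitting times are therefore at most $NB$. Markov's inequality gives $w_i(k)\le NB/k$, so the halving time is at most $\lceil2NB\rceil$.

In item 1, the distribution $\pi_i=D_i^{in}/|\mathcal E|$ is stationary, because
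$$\sum_i\pi_ip_{ij}=D_j^{out}/|\mathcal E|=\pi_j .$$
Hence $B=|\mathcal E|\le N^2$. In item 2, $\pi$ is uniform, so $B\le N/\varepsilon$.

In item 3, the chain follows a shortest path from the leader to its current position backward with probability at least $\varepsilon^D$. Hence
$$w_i(mD)\le(1-\varepsilon^D)^m\le e^{-1}<1/2$$
for $m=\lceil\varepsilon^{-D}\rceil$. ∎
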